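# Second-order optimal control approximation of the curvature obstacle problem for clamped and simply supported polygonal plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plate problem with curvature obstacle $a\le-\Delta y\le b$, for constants $a<0<b$ and a load in $L^2$, is approximated through an optimal control problem. The domain is a simply connected Lipschitz polygon, convex or not, whose boundary is either entirely clamped or entirely simply supported. The scheme combines linear elements, graded at re-entrant corners, with a harmonic correction and a pointwise truncation. Integrals are assumed exact. The curvature is proved to converge in $L^2$ with order $h^2$, without any assumption on the regularity of the solution or on the contact set. The correction has one unknown per re-entrant corner for a simply supported plate, and $O(h^{-2}|\log h|^2)$ unknowns for a clamped plate. The order is optimal among methods using a comparable number of linear measurements of the load. Upper and lower a posteriori bounds are also derived, up to data oscillation and, for clamped plates, a boundary discretization parameter.

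**Keywords:** Fourth-order variational inequality; Curvature obstacle; Clamped plate; Non-convex polygon; Optimal control; A priori and a posteriori error estimates

## 1. Introduction

A pointwise bound on the curvature of a plate leads to a fourth-order variational inequality. Brézis and Stampacchia [2] studied it for two kinds of support. For a simply supported plate on a smooth domain, the curvature is a truncation of the solution of a Poisson problem. For a clamped plate, an unknown integrable harmonic function appears inside the truncation, and the resulting third-order regularity is only interior. Numerical methods were developed by Glowinski, Lions and Trémolières [7] and by Glowinski, Marini and Vidrascu [8]. Wang and Shi analysed nonconforming elements, and Deng and Shen a mixed method; see the references in [3].

Cao and Yang [3] treated the convex, simply supported plate with $\Delta y\le0$ as an optimal control problem. They proved order $h$ for the curvature in $L^2$ and for the deflection in $H^1$. They also derived a posteriori estimators, whose lower bound contains an extra term depending on the exact solution. For clamped plates, the energy-norm estimates known to us have order at most one and presuppose additional smoothness up to the boundary.

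The aim of this article is to remove the convexity hypothesis of [3], to include clamped plates, and to double the order for the curvature $u=-\Delta y$. For a simply connected Lipschitz polygon, either support, constant bounds $a<0<b$ and $f\in L^2$, Theorem 4.2 gives
$$\|u-u_h\|_{L^2}+\|y-y_h\|_{L^2}+h\|y-y_h\|_{H^1}\le Ch^2$$
on the meshes normally used for Poisson's equation. In terms of the total number $N$ of unknowns, this is $O(N^{-1})$ for simply supported plates and $O(N^{-1}\log^2N)$ for clamped plates. In the convex, simply supported case one bound may be zero, so the problem of [3] is included. We count unknowns rather than arithmetic operations, and we do not analyse quadrature.

Several ingredients come from earlier work. Obtaining the control by pointwise truncation is Hinze's variational discretization [11], and in the convex, simply supported case second order follows from that idea alone. The failure of the Poisson splitting at re-entrant corners was analysed by Nazarov and Sweers [15]. Li, Yin and Zhang [14] corrected it numerically for the unconstrained plate. Harmonic corrections for the unconstrained clamped plate were used by Glowinski and Pironneau [9].

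The main new step is the approximation of the harmonic multiplier of the constrained clamped plate, starting from an $L^1$ bound only. We average the multiplier along a flow that is conformal near the boundary and slides each side of the polygon along itself. Smoothing on the scale $\delta$ then costs only $O(\delta^2)$ in the dual energy. Related comparisons with rotated or dilated functions occur in extremal problems on the disc; see Ryabykh [16] and Khavinson, McCarthy and Shapiro [12].

Section 2 derives the equivalent control problem and its dual, and Section 3 defines the approximation. The a priori estimates are proved in Section 4 and the a posteriori estimates in Section 5. Section 6 shows that the order is optimal.

## 2. The variational inequality and its equivalent form

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$ and interior angles $\pi\alpha_j$, $0<\alpha_j<2$. Let $r(x)$ be the distance from $x$ to the vertices. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The operator $G:L^2(\Omega)\to H_0^1(\Omega)$ is defined by $-\Delta Gg=g$.

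Positive constants $c,C$ may depend on $\Omega$, the bounds $a,b$, an upper bound for $\|f\|$, and the constants in the mesh assumptions. They do not depend on the discretization parameters.

Number the re-entrant corners by $j=1,\dots,m$. Let $(r_j,\theta_j)$, $0<\theta_j<\pi\alpha_j$, be polar coordinates there. Fix radial cut-off functions $\chi_j$ with small support, equal to one near the corner.

**Lemma 2.1** ([10, Chapter 2]).

(a) $\|v\|_{H^2}\le C\|\Delta v\|$ for $v\in H^2(\Omega)\cap H^1_0(\Omega)$.

(b) $Gg=v_0+\sum_{j=1}^m c_j\chi_jr_j^{1/\alpha_j}\sin(\theta_j/\alpha_j)$, where $\|v_0\|_{H^2}+\sum|c_j|\le C\|g\|$. In particular,
$$\|Gg\|_{C^{0,1/2}(\bar\Omega)}+\|rD^2Gg\|\le C\|g\|.\tag{2.1}$$

(c) The orthogonal complement of $\Delta(H^2\cap H_0^1)$ in $L^2(\Omega)$ has a basis consisting of the harmonic functions
$$\xi_j=s_j+\rho_j,\qquad s_j=\chi_jr_j^{-1/\alpha_j}\sin(\theta_j/\alpha_j),\qquad\rho_j=G(\Delta s_j),\qquad 1\le j\le m.$$
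Here $\Delta s_j$ is smooth and vanishes near the vertices.

### 2.1. Fourth-order variational inequality

We consider the two supports
$$\text{(S)}\quad W=H^2(\Omega)\cap H^1_0(\Omega),\qquad\qquad\text{(C)}\quad W=H_0^2(\Omega).$$
Let $-\infty\le a\le0\le b\le\infty$ with $a<b$, and put $K=\{v\in W:a\le-\Delta v\le b\}$. Given $f\in L^2(\Omega)$, we seek $y\in K$ with
$$(\Delta y,\Delta(v-y))\ge(f,v-y),\qquad\forall v\in K.\tag{2.2}$$

Set $\mathcal H=(\Delta W)^\perp$. In case (S), $\mathcal H$ is spanned by the $\xi_j$, so it is trivial exactly when $\Omega$ is convex. In case (C), Weyl's lemma shows that $\mathcal H$ consists of all harmonic functions in $L^2(\Omega)$. Throughout we assume
$$a<0<b\quad\text{unless }\mathcal H=\{0\}.\tag{2.3}$$

This excludes only trivial problems. Indeed, a nonzero $\mathcal H$ contains a positive function: the constant $1$ in case (C), and $\xi_1$ in case (S), by the maximum principle. If $a=0$ or $b=0$, orthogonality to this function forces $K=\{0\}$.

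### 2.2. Equivalent optimal control problem

For a closed subspace $Z\subset L^2(\Omega)$ put
$$U(Z)=\{v\in L^2(\Omega):a\le v\le b,\ v\perp Z\}.$$
This set is closed and convex, and it contains $0$. Let $P_Z$ be the $L^2$ projection onto $U(Z)$. It is nonexpansive and $P_Z0=0$. We write $p=Gf$ for the co-state.

**Theorem 2.1.** Problem (2.2) is equivalent to
$$\text{(OCP)}:\qquad\min_{u\in U(\mathcal H)}\Big\{\tfrac12\|u\|^2-(f,y)\Big\},\qquad y=Gu.$$
Its unique solution is $u=P_{\mathcal H}p$, $y=Gu$.

**Proof.** Inequality (2.2) characterizes the minimizer of $\frac12\|\Delta v\|^2-(f,v)$ over $K$. By Lemma 2.1(a), $\Delta W$ is closed. Hence $-\Delta$ maps $K$ bijectively onto $U(\mathcal H)$, with inverse $G$. Since $(f,Gu)=(p,u)$, the cost equals $\frac12\|u-p\|^2-\frac12\|p\|^2$. □

For the dual problem, define
$$\Pi t=\min\{b,\max\{a,t\}\},\qquad\Phi(t)=\max_{a\le s\le b}\big(st-\tfrac12s^2\big),\qquad I(w)=\int_\Omega\Phi(w).$$
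The function $\Phi$ is convex, $\Phi'=\Pi$, and $(\Pi t)^2\le2\Phi(t)\le t^2$. Since $\Pi$ is 1-Lipschitz,
$$I(w+e)\le I(w)+\sqrt{2I(w)}\,\|e\|+\tfrac12\|e\|^2.\tag{2.4}$$
If $a<0<b$, then $\Phi$ grows at least linearly in both directions, so
$$\|w\|_{L^1(\Omega)}\le C(1+I(w)).\tag{2.5}$$
Put $d(Z)=\inf_{\zeta\in Z}I(p+\zeta)$. Then $0\le d(Z)\le\frac12\|p\|^2$.

**Lemma 2.2.** Let $Z$ be a closed subspace of $L^2(\Omega)$.

(a) If $w\in L^2(\Omega)$ and $\Pi w\perp Z$, then $\Pi w=P_Z(w+\zeta)$ for all $\zeta\in Z$.

(b) If $Z\subset\mathcal H$, then $\frac12\|u-P_Zp\|^2\le d(Z)-d(\mathcal H)$.

**Proof.** (a) The function $\Pi w$ lies in $U(Z)$, and it is the nearest point to $w$ in the larger set $U(\{0\})$. Thus $\Pi w=P_Zw$. Adding $\zeta\in Z$ to $w$ changes $\|w-v\|^2$ by a quantity independent of $v\in U(Z)$.

(b) The functional $I$ is convex and continuous on $L^2(\Omega)$. Its conjugate is $\frac12\|v\|^2$ on $U(\{0\})$ and $+\infty$ elsewhere. Fenchel's duality theorem [5, Chapter III] therefore gives
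$$d(Z)=\max_{v\in U(Z)}\big\{(p,v)-\tfrac12\|v\|^2\big\}.$$
The maximum is attained at $u'=P_Zp$, and the corresponding maximum for $\mathcal H$ is attained at $u$. Hence
$$d(Z)-d(\mathcal H)=(p-u',u'-u)+\tfrac12\|u-u'\|^2.$$
The first term is nonnegative because $u\in U(Z)$. □

## 3. Finite element approximation

Let $T^h$ be a conforming, shape-regular triangulation of $\Omega$. Let $V^h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $G_hg\in V^h$ be the Galerkin approximation of $Gg$. We replace $\mathcal H$ by a finite-dimensional space $Z_h$.

In case (S), we take
$$Z_h=\operatorname{span}\{s_j+\rho_{j,h}:1\le j\le m\},\qquad\rho_{j,h}=G_h(\Delta s_j).$$

In case (C), we use layer potentials. With $E(x)=-\frac1{2\pi}\log|x|$, define
$$\mathcal Ng(x)=\int_\Omega E(x-z)g(z)\,dz,\qquad L(\lambda,\mu)(x)=\int_\Gamma\big(E(x-z)\lambda(z)-\partial_{n_z}E(x-z)\mu(z)\big)\,ds_z.$$
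For bounded $g$, Fubini's theorem gives
$$(L(\lambda,\mu),g)=\int_\Gamma(\lambda\,\mathcal Ng-\mu\,\partial_n\mathcal Ng).$$
Since $\mathcal N:L^2(\Omega)\to H^2(\Omega)$ is bounded, the trace theorem yields
$$\|L(\lambda,\mu)\|\le C\big(\|\lambda\|_{L^2(\Gamma)}+\|\mu\|_{L^2(\Gamma)}\big).\tag{3.1}$$

If the number of vertices is odd, we declare the midpoint of one side to be a further vertex, with $\alpha_j=1$, and include it in the definition of $r$. Fix $0<\delta\le\frac12$. On a side of length $\ell$, place nodes at the ends, at the midpoint, and at those distances
$$\ell\delta^{16}(1+\delta)^i,\qquad i=0,1,\dots,$$
from either end which are smaller than $\ell/2$. Every resulting boundary element $e$ that does not touch a vertex satisfies
$$|e|\le C\delta\min_e r.\tag{3.2}$$
Let $B_\delta$ be the space of discontinuous piecewise polynomials of degree $k=\lceil16\log_2(1/\delta)\rceil$ on this partition, and set
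$$Z_h=\{L(\lambda,\mu):\lambda,\mu\in B_\delta\}\subset\mathcal H.$$
There are $O(\delta^{-1}|\log\delta|)$ boundary elements, so
$$\dim Z_h\le C\delta^{-1}|\log\delta|^2.\tag{3.3}$$
The condition $v\perp Z_h$ says that the Cauchy data of $\mathcal Nv$ have vanishing moments up to degree $k$ on each boundary element. The exponent $16$ has not been optimized.

In both cases the discrete problem is
$$\text{(OCP)}^h:\qquad\min_{u_h\in U(Z_h)}\Big\{\tfrac12\|u_h\|^2-(f,y_h)\Big\},\qquad y_h=G_hu_h.$$

**Theorem 3.1.** The unique solution of $\text{(OCP)}^h$ is obtained from the successive steps
$$p_h=G_hf,\qquad\zeta_h\in\operatorname*{argmin}_{\zeta\in Z_h}I(p_h+\zeta),\qquad u_h=\Pi(p_h+\zeta_h),\qquad y_h=G_hu_h.\tag{3.4}$$
Moreover, $u_h=P_{Z_h}p_h$.

**Proof.** Since $(f,G_hv)=(p_h,v)$, the optimal control is $P_{Z_h}p_h$. A minimizer $\zeta_h$ exists by (2.3), (2.5) and finite dimensionality. Its optimality condition is $\Pi(p_h+\zeta_h)\perp Z_h$, so Lemma 2.2(a) applies. □

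**Remark 3.1.** The control may also be restricted to piecewise constants on a second triangulation of size $h_U$, which gives a finite quadratic program. Let $\mathcal M$ denote averaging over its elements. The same argument shows that the solution is $u_h^0=\Pi\mathcal Mw$, where $w$ minimizes $I(\mathcal Mw)$ over $p_h+Z_h$. We have $u_h^0=P_{Z_h}\mathcal Mw$ by Lemma 2.2(a), and $u_h=P_{Z_h}w$. This gives the computable bound
$$\|u_h-u_h^0\|\le\|w-\mathcal Mw\|.$$
In the setting of [3], $w=p_h$ and $u_h^0$ is exactly the control used there. Theorem 4.2 then recovers the bound $C(h_U+h^2)$ of [3, Theorem 4.2].

## 4. A priori error estimates

Since $P_{Z_h}$ is nonexpansive,
$$\|u-u_h\|\le\|p-p_h\|+\|u-P_{Z_h}p\|.\tag{4.1}$$
We estimate the last term for each support.

### 4.1. Simply supported plates

**Lemma 4.1.** In case (S), $\|u-P_{Z_h}p\|\le C\varepsilon$, where $\varepsilon=\sum_{j=1}^m\|\rho_j-\rho_{j,h}\|$.

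**Proof.** If $\varepsilon=0$, then $Z_h=\mathcal H$ and there is nothing to prove. Both $u$ and $P_{Z_h}p$ have norm at most $\|p\|$, so we may assume that $\varepsilon$ is positive and small.

Write $\xi=(\xi_j)$ and $\xi_h=(s_j+\rho_{j,h})$. For $q\in\mathbb R^m$, let $F(q)$ and $F_h(q)$ be the gradients of $I(p+q\cdot\xi)$ and $I(p+q\cdot\xi_h)$. Thus $F(q)_j=(\Pi(p+q\cdot\xi),\xi_j)$. By (2.5), the first function has a minimizer $q^*$ with $|q^*|\le C$. Then $F(q^*)=0$ and $u=\Pi(p+q^*\cdot\xi)$.

Fix an interior point of a side. By (2.1), $p$ and the $\xi_j$ are Hölder continuous near this point, and they vanish there. Since $a<0<b$, there is a disc $B\subset\Omega$ on which $a<p+q\cdot\xi<b$ for all $|q-q^*|\le1$. It depends on $f$ only through a bound for $\|f\|$.

The $\xi_j$ are harmonic and linearly independent, so they remain independent on $B$. The monotonicity of $\Pi$ now gives, for $|q-q^*|\le1$,
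$$F(q)\cdot(q-q^*)\ge\|(q-q^*)\cdot\xi\|^2_{L^2(B)}\ge\kappa|q-q^*|^2$$
with $\kappa>0$. On the same ball, $|F_h-F|\le C_1\varepsilon$.

Put $\varrho=2C_1\varepsilon/\kappa$, which is at most $1$ for small $\varepsilon$. Then $F_h(q)\cdot(q-q^*)>0$ on the sphere $|q-q^*|=\varrho$. Hence the minimum of $I(p+q\cdot\xi_h)$ over the enclosed ball is attained at an interior point $q_h$, where $F_h(q_h)=0$. By Lemma 2.2(a), $P_{Z_h}p=\Pi(p+q_h\cdot\xi_h)$. Therefore
$$\|u-P_{Z_h}p\|\le\|q^*\cdot\xi-q_h\cdot\xi_h\|\le C\varepsilon.\qquad\square$$

### 4.2. Clamped plates

By Lemma 2.2(b), it suffices to find $\zeta\in Z_h$ with $I(p+\zeta)\le d(\mathcal H)+C\delta^2$. We start from an almost optimal multiplier, shift its argument inwards by $O(\delta^2)$, and average it tangentially on the scale $\delta$. We then approximate its Cauchy data by polynomials. In Lemmas 4.2 and 4.4, $\delta$ is smaller than a constant depending only on $\Omega$.

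**Lemma 4.2.** There is $\zeta_1\in C^\infty(\bar\Omega)$, harmonic in a boundary strip independent of $\delta$, such that
$$I(p+\zeta_1)\le d(\mathcal H)+C\delta^2,\qquad\|\zeta_1\|_{W^{1,\infty}(\Omega)}\le C\delta^{-6}.\tag{4.2}$$
On every compact set $Q\subset\Omega$,
$$\|\zeta_1\|_{C^4(Q)}\le C_Q,\qquad\|\Delta\zeta_1\|_{L^\infty(Q)}\le C_Q\delta^2.\tag{4.3}$$

**Proof.** Choose $\zeta_0\in\mathcal H$ with $I(p+\zeta_0)\le d(\mathcal H)+\delta^2$. By (2.5), $\|\zeta_0\|_{L^1}\le C$. Interior estimates for harmonic functions give
$$|D^i\zeta_0(x)|\le C_i\operatorname{dist}(x,\Gamma)^{-2-i},\qquad i\ge0.\tag{4.4}$$

Take the unit inner bisector at each vertex and interpolate linearly along the sides. On each closed side, this continuous field has a strictly positive component along the inner normal.

The Hartogs–Rosenthal theorem [6, Chapter II] states that every continuous function on a compact plane set of area zero is a uniform limit of rational functions with poles off that set. We apply it to our field on $\Gamma$ and multiply by a cut-off function. This gives a smooth, compactly supported field $\nu$ on $\mathbb C$ that is holomorphic near $\Gamma$ and has the same positivity property.

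For small $t\ge0$, the map $\Theta_t=\mathrm{id}+t\nu$ is a diffeomorphism of $\mathbb C$ with Jacobian $1+O(t)$. Near any boundary point, $\Omega$ is a half-plane, or the intersection or union of two half-planes. The map $\Theta_t$ moves points by at least $ct$ in the inward normal direction of each of these half-planes. By compactness,
$$\operatorname{dist}(\Theta_t(x),\mathbb C\setminus\Omega)\ge ct,\qquad x\in\bar\Omega.$$

Put $\Theta=\Theta_{\delta^2}$ and $\zeta_1=\zeta_0\circ\Theta$. This function is harmonic wherever $\nu$ is holomorphic. Estimate (4.4) gives the second bound in (4.2) and the first bound in (4.3). It also gives $\|\zeta_1-\zeta_0\|_{C^2(Q)}\le C_Q\delta^2$, which proves the second bound in (4.3).

Extend $p$ by zero to a function in $H^1(\mathbb R^2)$. Then $\|p\circ\Theta-p\|\le C\delta^2\|\nabla p\|$. Since $\Phi\ge0$ and $\Theta(\Omega)\subset\Omega$, a change of variables gives
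$$I\big((p+\zeta_0)\circ\Theta\big)\le(1+C\delta^2)I(p+\zeta_0).$$
The first bound in (4.2) now follows from (2.4). □

The next lemma provides the tangential flow. The conformal map in its proof is not needed to compute (3.4).

**Lemma 4.3.** There is a Lipschitz vector field $X$ on $\bar\Omega$, smooth away from the vertices and holomorphic in a boundary strip, with the following properties.

(a) $X$ is tangent to the sides, $|X|\le Cr$ in $\Omega$, and $|X|\ge cr$ on $\Gamma$.

(b) Its flow $F_t$, $t\in\mathbb R$, maps $\Omega$ and each open side onto themselves.

(c) The Jacobian $J_t=\det DF_t$ satisfies $|J_t-1-t\operatorname{div}X|\le Ct^2$ in $\Omega$ for $|t|\le1$.

**Proof.** Let $\Psi$ map the unit disc $\mathbb D$ conformally onto $\Omega$, and let $\omega_j=e^{i\vartheta_j}$ be the preimages of all the vertices. The Schwarz–Christoffel formula [4] reads
$$\Psi'(\omega)=\Psi'(0)\prod_j(1-\omega/\omega_j)^{\alpha_j-1}.$$
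Since the number of vertices is even, $\prod_j\sin\frac{\vartheta-\vartheta_j}2$ is a real trigonometric polynomial in $\vartheta$. Write it as $R(e^{i\vartheta})$, where $R$ is a Laurent polynomial. The zeros of $R$ on the unit circle are the $\omega_j$, and they are simple.

Let $\chi$ be smooth, equal to zero near $0$ and to one for $|\omega|\ge\frac12$. Define
$$Y(\omega)=i\omega R(\omega)\chi(\omega),\qquad X(\Psi(\omega))=\Psi'(\omega)Y(\omega).$$
The field $Y$ is smooth, is tangent to the circle, and vanishes on it exactly at the $\omega_j$. Its flow preserves the disc and each arc between consecutive $\omega_j$. Transporting this flow by $\Psi$ proves (b). Near $\omega_j$, both $|X\circ\Psi|$ and $r\circ\Psi$ are comparable to $|\omega-\omega_j|^{\alpha_j}$. This proves (a).

For $|\omega|>\frac12$,
$$X'(\Psi(\omega))=Y'(\omega)+Y(\omega)\sum_j\frac{\alpha_j-1}{\omega-\omega_j}.$$
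The zeros of $Y$ cancel the poles. Hence $(DX)\circ\Psi$ is smooth on $\bar{\mathbb D}$. It follows that $DX$ is bounded, so $X$ is Lipschitz. It also follows that
$$(X\cdot\nabla\operatorname{div}X)\circ\Psi=Y\cdot\nabla\big((\operatorname{div}X)\circ\Psi\big)$$
is bounded. Liouville's formula $J_t=\exp\int_0^t(\operatorname{div}X)\circ F_s\,ds$ now gives (c). □

Let $\gamma(t)=(2\pi\delta^2)^{-1/2}e^{-t^2/(2\delta^2)}$. Let $\varphi$ be its restriction to $[-1,1]$, normalized to have integral one. Then
$$\int t\varphi\,dt=0,\qquad\int t^2\varphi\,dt\le C\delta^2,\qquad\|\varphi-\gamma\|_{L^1(\mathbb R)}\le Ce^{-1/(2\delta^2)}\le C\delta^{16}.\tag{4.5}$$
Define
$$Ag=\int g\circ F_t\;\varphi(t)\,dt,\qquad\zeta_2=A\zeta_1.$$

**Lemma 4.4.** The function $\zeta_2$ is smooth on $\bar\Omega$ away from the vertices, and
$$I(p+\zeta_2)\le d(\mathcal H)+C\delta^2,\qquad\|\Delta\zeta_2\|_{L^\infty(\Omega)}\le C\delta^2,\qquad\|\zeta_2\|_{W^{1,\infty}(\Omega)}\le C\delta^{-6}.$$

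**Proof.** For $|t|\le1$, the maps $F_t$ are uniformly bi-Lipschitz and are smooth away from the vertices. With (4.2), this gives the smoothness and the last bound.

For $w\in L^2(\Omega)$, Jensen's inequality, Lemma 4.3(c) and (4.5) yield
$$I(Aw)\le\int_\Omega\Phi(w)\Big(\int J_{-t}\,\varphi(t)\,dt\Big)\le(1+C\delta^2)I(w).\tag{4.6}$$
Write $\partial_X=X\cdot\nabla$. Since $|X|\le Cr$ and $DX$ is bounded, (2.1) gives $\|\partial_Xp\|_{H^1}\le C$. Therefore, in $L^2(\Omega)$,
$$p\circ F_t=p+t\,\partial_Xp+\int_0^t(t-s)(\partial_X^2p)\circ F_s\,ds.$$
By (4.5), $\|Ap-p\|\le C\delta^2$. Now
$$p+\zeta_2=A(p+\zeta_1)+(p-Ap),$$
so the first bound follows from (4.2), (4.6) and (2.4).

For $|t|\le1$ we have $\operatorname{dist}(F_t(x),\Gamma)\le C\operatorname{dist}(x,\Gamma)$. Trajectories starting in a sufficiently thin boundary strip therefore stay where $X$ is holomorphic and $\zeta_1$ is harmonic. In this strip $F_t$ is holomorphic and $\zeta_1\circ F_t$ is harmonic. Thus $\Delta\zeta_2=0$ outside a compact set $Q\subset\Omega$ independent of $\delta$.

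Apply (4.3) on the compact set $\bigcup_{|t|\le1}F_t(Q)$. Taylor expansion in $t$ and (4.5) give $\|A\zeta_1-\zeta_1\|_{C^2(Q)}\le C\delta^2$. Together with the bound for $\Delta\zeta_1$, this proves the second estimate. □

**Lemma 4.5.** In case (C), $\|u-P_{Z_h}p\|\le C\delta$ for $0<\delta\le\frac12$.

**Proof.** The left side is at most $2\|p\|$, so we may assume that $\delta$ is small. We first construct $\lambda,\mu\in B_\delta$ such that
$$\|\partial_n\zeta_2-\lambda\|_{L^2(\Gamma)}+\|\zeta_2-\mu\|_{L^2(\Gamma)}\le C\delta^2.\tag{4.7}$$

Place one side on the real axis as $(0,\ell)$. There $X$ is real and $|X|$ is comparable to $r$. Hence
$$s(x)=\int_{\ell/2}^x\frac{dx'}{X(x')}$$
maps $(0,\ell)$ bijectively onto $\mathbb R$, and $s(F_t(x))=s(x)+t$.

For $|t|\le1$, the map $F_t$ is conformal up to the open side, with $F_t'=(X\circ F_t)/X>0$ on it. Consequently,
$$X\,\partial_n(\zeta_1\circ F_t)=(X\,\partial_n\zeta_1)\circ F_t.$$
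Define $g_0,g_1$ on $\mathbb R$ by $g_0\circ s=\zeta_1$ and $g_1\circ s=X\partial_n\zeta_1$. Both are bounded by $C\delta^{-6}$. Since $\varphi$ is even, the Cauchy data of $\zeta_2$ on this side are
$$\zeta_2=(g_0*\varphi)\circ s,\qquad\partial_n\zeta_2=X^{-1}\,(g_1*\varphi)\circ s.$$
Let $\tilde\mu$ and $\tilde\lambda$ be the same two expressions with $\gamma$ in place of $\varphi$. By (4.5),
$$|\zeta_2-\tilde\mu|+r\,|\partial_n\zeta_2-\tilde\lambda|\le C\delta^{10}.\tag{4.8}$$
The functions $g_i*\gamma$ are entire. The identity $|\gamma(t+i\sigma)|=e^{\sigma^2/(2\delta^2)}\gamma(t)$ gives
$$|(g_i*\gamma)(z)|\le C\delta^{-6}e^{(\operatorname{Im}z)^2/(2\delta^2)}.\tag{4.9}$$

For $x\in(0,\ell)$, Schwarz reflection extends $X$ holomorphically to the disc $|z-x|<cr(x)$, with $|X'|\le C$. After decreasing $c$, we also have $|X|\ge cr(x)$ there. Thus $s$ extends to this disc and satisfies
$$|\operatorname{Im}s(z)|\le C|z-x|/r(x).$$

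Let $e$ be a boundary element that does not touch a vertex, with midpoint $x_e$. By (3.2), the disc $|z-x_e|\le|e|$ lies in the disc just described, and $|\operatorname{Im}s|\le C\delta$ on it. By (4.9), $\tilde\mu$ and $r(x_e)\tilde\lambda$ are holomorphic and bounded by $C\delta^{-6}$ on this disc.

On $e$, let $\mu$ and $\lambda$ be the Taylor polynomials of degree $k$ of $\tilde\mu$ and $\tilde\lambda$ at $x_e$. Points of $e$ lie within half the radius of the disc. Cauchy's estimates therefore give
$$|\tilde\mu-\mu|+r\,|\tilde\lambda-\lambda|\le C\delta^{-6}2^{-k}\le C\delta^{10}\quad\text{on }e.\tag{4.10}$$
On the union of these elements, $1/r$ has $L^2$ norm at most $C\delta^{-8}$. By (4.8) and (4.10), they contribute at most $C\delta^2$ to (4.7).

On the elements touching a vertex, take $\lambda=\mu=0$. Their total length is at most $C\delta^{16}$, and the Cauchy data of $\zeta_2$ are bounded by $C\delta^{-6}$. They too contribute at most $C\delta^2$. This proves (4.7).

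Green's representation formula gives
$$\zeta_2=L(\partial_n\zeta_2,\zeta_2)-\mathcal N(\Delta\zeta_2)\quad\text{in }\Omega.$$
To justify it, remove small discs about the vertices. Their boundary terms tend to zero because $\zeta_2$ and $\nabla\zeta_2$ are bounded.

By (3.1), (4.7) and Lemma 4.4, we obtain $\|\zeta_2-L(\lambda,\mu)\|\le C\delta^2$. Then (2.4) and Lemma 4.4 yield
$$d(Z_h)\le I\big(p+L(\lambda,\mu)\big)\le d(\mathcal H)+C\delta^2.$$
Lemma 2.2(b) completes the proof. □

### 4.3. Convergence order

From now on we set $\delta=0$ in case (S), and we omit all sums over $j$ in case (C).

**Theorem 4.1.** Let $f\in L^2(\Omega)$ and assume (2.3). For either support and every triangulation,
$$\|u-u_h\|\le\|p-p_h\|+C\Big(\delta+\sum_j\|\rho_j-\rho_{j,h}\|\Big).\tag{4.11}$$

**Proof.** Combine (4.1) with Lemma 4.1 or Lemma 4.5. □

To obtain a rate, we take $0<h\le\frac12$ and meshes such that
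$$\dim V^h\le Ch^{-2},\qquad\|\nabla(G-G_h)g\|\le Ch\|g\|,\quad\forall g\in L^2(\Omega).\tag{4.12}$$
Quasi-uniform meshes satisfy (4.12) on convex polygons. On other polygons it holds after the standard grading at re-entrant corners [1]. The meshes depend neither on $f$ nor on the obstacle.

**Theorem 4.2.** Let $\Omega$ be a bounded, simply connected Lipschitz polygon and let $f\in L^2(\Omega)$. Assume (2.3) and (4.12). For either support,
$$\|u-u_h\|+\|y-y_h\|\le C(h^2+\delta),\qquad\|\nabla(y-y_h)\|\le C(h+\delta).\tag{4.13}$$
In particular, in case (S), and in case (C) with $\delta=h^2$,
$$\|u-u_h\|+\|y-y_h\|+h\|\nabla(y-y_h)\|\le Ch^2.$$
The total number of unknowns is then $O(h^{-2})$ in case (S) and $O(h^{-2}|\log h|^2)$ in case (C).

**Proof.** The Aubin–Nitsche argument and (4.12) give $\|(G-G_h)g\|\le Ch^2\|g\|$. Applying this to $f$ and to $\Delta s_j$ in (4.11) proves the bound for $u-u_h$. Next,
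$$y-y_h=(G-G_h)u+G_h(u-u_h).$$
Since $\|u\|\le\|p\|$ and $\|G_hg\|_{H^1}\le C\|g\|$, the remaining bounds follow. The count of unknowns comes from (3.3) and (4.12). □

**Remark 4.1.** In case (C), the choice $\delta=h$ already gives first order in (4.13), with only $O(h^{-1}|\log h|^2)$ boundary unknowns. Also, extending $y$ by zero shows that $y=\mathcal Nu$. Hence all second derivatives can be recovered:
$$\|y-\mathcal Nu_h\|_{H^2(\Omega)}\le C(h^2+\delta).$$

## 5. Two-sided a posteriori error estimates

Theorem 4.1 does not require (4.12), so it applies to adaptive meshes. Let $\bar g$ denote the elementwise mean of $g$ on $T^h$. Define
$$\eta(g)^2=\sum_{\tau\in T^h}h_\tau^2\|g\|^2_{L^2(\tau)}+\sum_lh_l\big\|[\partial_nG_hg]\big\|^2_{L^2(l)},\qquad\operatorname{osc}(g)^2=\sum_{\tau\in T^h}h_\tau^2\|g-\bar g\|_{L^2(\tau)}^2.$$
Here $l$ runs over the interior edges, $h_\tau$ and $h_l$ are diameters, and brackets denote jumps.

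**Lemma 5.1** ([17, Chapter 1]). For $g\in L^2(\Omega)$,
$$c\|\nabla(G-G_h)g\|\le\eta(g)\le C\big(\|\nabla(G-G_h)g\|+\operatorname{osc}(g)\big).$$

As in [3], we measure the error of a piecewise constant curvature, here $\bar u_h$. Put
$$\mathcal E=\|u-\bar u_h\|+\|\nabla(y-y_h)\|+\|\nabla(p-p_h)\|+\sum_j\|\nabla(\rho_j-\rho_{j,h})\|,$$
$$\eta_h=\|u_h-\bar u_h\|+\eta(u_h)+\eta(f)+\sum_j\eta(\Delta s_j).$$

**Theorem 5.1.** Assume (2.3). For either support and every shape-regular triangulation,
$$\mathcal E\le C(\eta_h+\delta),\qquad\eta_h\le C\Big(\mathcal E+\delta+\operatorname{osc}(f)+\sum_j\operatorname{osc}(\Delta s_j)\Big).$$

**Proof.** Lemma 5.1 compares the terms involving $p$ and $\rho_j$ with their estimators. With (4.11) and Poincaré's inequality, it also gives
$$\|u-u_h\|\le C\big(\min\{\mathcal E,\eta_h\}+\delta\big).\tag{5.1}$$
By the triangle inequality and the stability of $G$,
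$$\Big|\|u-\bar u_h\|-\|u_h-\bar u_h\|\Big|+\Big|\|\nabla(y-y_h)\|-\|\nabla(G-G_h)u_h\|\Big|\le C\|u-u_h\|.\tag{5.2}$$
Apply Lemma 5.1 with $g=u_h$, and note that $\operatorname{osc}(u_h)\le C\|u_h-\bar u_h\|$. Both assertions now follow from (5.1) and (5.2). □

The remainders involve only known quantities, unlike the term $e$ in [3, Theorem 5.2]. For problems with control constraints alone, which correspond here to $\mathcal H=\{0\}$, estimates of this kind are due to Kohls, Rösch and Siebert [13].

## 6. Optimality of the convergence order

Scheme (3.4) uses the load only through its $O(h^{-2})$ inner products with a basis of $V^h$. A standard argument with disjoint bump functions shows that no method using this much information has a better order for the curvature. Write $u(f)$ for the exact curvature belonging to $f$.

**Theorem 6.1.** Assume (2.3). For either support, there are $R_0,c>0$ with the following property. For every $N\ge1$, every linear map $\Lambda:L^2(\Omega)\to\mathbb R^N$ and every map $\mathcal A:\mathbb R^N\to L^2(\Omega)$,
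$$\sup_{\|f\|\le R_0}\|u(f)-\mathcal A(\Lambda f)\|\ge cN^{-1}.$$

**Proof.** Fix a closed square $Q\subset\Omega$ and a number $t_0\in(a,b)$, taking $t_0=0$ if $a<0<b$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$. By (2.3), $u_0=t_0\chi$ belongs to $U(\mathcal H)$. Put $R_0=\|\Delta u_0\|+1$.

Divide $Q$ into $n^2$ equal squares, where $N<n^2\le4N$. Place a rescaled copy of one fixed nonzero smooth bump function in each square. Since the supports are disjoint, every linear combination $v$ of these functions satisfies
$$\|\Delta v\|=c_1n^{-2}\|\Delta^2v\|,\qquad\|\Delta v\|_{L^\infty}\le Cn^{-1}\|\Delta^2v\|.$$

As $n^2>N$, there is such a $v\ne0$ with $\Lambda(\Delta^2v)=0$. Normalize it by $\|\Delta^2v\|=\kappa$. Here $\kappa\in(0,1]$ is chosen independently of $N$, and so small that $a\le u_0\pm\Delta v\le b$. Since $v\in W$, both functions $u_0\pm\Delta v$ lie in $U(\mathcal H)$.

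The loads $f_\pm=-\Delta(u_0\pm\Delta v)$ satisfy $\|f_\pm\|\le R_0$ and $\Lambda f_+=\Lambda f_-$. By Theorem 2.1, $u(f_\pm)=u_0\pm\Delta v$. For at least one of the two loads, the error is therefore at least $\|\Delta v\|\ge c_1\kappa/(4N)$. □
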